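# CVaR RELAXATION OF STOCHASTIC DOMINANCE WITH BENCHMARK-DISTRIBUTED THRESHOLDS IS ACYCLIC ONLY AT SECOND ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Shi and Sun relax a second order stochastic dominance constraint by drawing the threshold from the benchmark distribution and requiring the Conditional Value at Risk (CVaR) of the dominance gap to be nonpositive. The same rule can be written down at every real order $s\ge1$. We ask what it permits when each accepted return becomes the next benchmark, and answer the question for bounded returns. At every probability level $\beta<1$, the rule has no nontrivial cycle if $s=2$. At every other order, any return can be reached from any other in finitely many accepted steps. If the target has the larger mean, every step can be made to raise the mean. Two sharp refinements are proved. For $s>1$, a nontrivial cycle of length $m\ge2$ exists for some $\beta\in(0,1)$ if and only if $m|s-2|>2$. Holding the first $d$ moments fixed excludes nontrivial cycles if and only if $s\in\{2,6,10,\dots\}$ and $d\ge s/2-1$.

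*2020 Mathematics Subject Classification.* 91G10; 90C15; 60E15.

*Key words and phrases.* Stochastic dominance, CVaR relaxation, portfolio selection, benchmark revision, preference cycles.

## 1. Introduction

A stochastic dominance constraint controls risk by comparing the return of a portfolio with that of a benchmark at every threshold. Optimization under such constraints was introduced by Dentcheva and Ruszczyński [1]. The second order is the usual choice, but dominance is defined at every real order $s\ge1$, see Fishburn [3], and higher orders are also used in optimization [6, 12]. Exact dominance is a partial order on distributions. An investor can therefore adopt an accepted portfolio as a new benchmark and keep the guarantee against the old one.

Since exact dominance is restrictive, many relaxations have been proposed. Xue, Shi and Sun [16] treat the threshold as a random variable distributed like the benchmark, and replace the largest dominance gap by its CVaR at a level $\beta<1$. Light [7] relaxes integral stochastic orders by a CVaR computed from reference measures, which gives a transitive relation when those measures are held fixed. Müller and Wiesel [9] construct transitive relaxations by optimal transport, and show by example that an earlier transport criterion is not transitive.

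The distinctive feature of [16] is that the benchmark also decides where the comparison is made. When the benchmark changes, so does the test. Can a sequence of accepted revisions lead back to its starting point, or to something much worse? Does the answer depend on the order of dominance? For bounded returns, this paper proves the following.

- **Only the second order is acyclic** (Theorem 4.1). Let $\beta<1$. For $s=2$ there is no nontrivial cycle. For $s\ne2$, every return can be reached from every other one. If the target has the larger mean, this can be done with strictly increasing means.
- **The shortest cycles are determined** (Theorem 4.2). For $s>1$, a nontrivial cycle of length $m\ge2$ exists for some $\beta\in(0,1)$ exactly when $m|s-2|>2$. For every $\beta\in(0,1)$, the shortest length is three at third order and two at all orders above three.
- **The effect of moment constraints is determined** (Theorem 4.3). For every $\beta<1$, fixing the first $d$ moments removes all nontrivial cycles exactly when $s\in\{2,6,10,\dots\}$ and $d\ge s/2-1$.

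The closest earlier results that we know concern $\beta=0$, where CVaR is an expectation and cycles are easiest to produce.

1. For $s=1$ and atomless laws, the rule compares independent returns by the probability that one exceeds the other. Its cycles are the nontransitive dice of Steinhaus and Trybuła [14]. Finkelstein and Thorp [2] study such dice with equal means.
2. For $1<s<3$, the absence of cycles of length two follows from positivity of the energy distance [15]. Kőszegi and Rabin [5, Proposition 1] prove a two-step statement of the same kind for piecewise linear gain-loss utility. Absence of cycles is imposed on reference-dependent preferences by Munro and Sugden [10].

Our results cover all orders, all lengths, and levels $\beta$ arbitrarily close to one.

Section 2 defines the relation and gives two examples. Section 3 develops two obstructions to cycles and two constructions. Section 4 proves the main theorems, and Section 5 concludes.

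## 2. CVaR relaxation of order $s$ and benchmark revision

All returns are bounded random variables and are identified with their laws. Let $s\ge1$, $\beta\in[0,1)$ and $\alpha:=1-\beta$. Put $K(u):=u^{s-1}/\Gamma(s)$ for $u\ge0$, with $0^0=1$, and $K(u):=0$ for $u<0$. Define
$$F_s(X;\eta):=\mathbb E[K(\eta-X)].$$
For a signed measure $\sigma$ we likewise write $F_s(\sigma;\eta):=\int K(\eta-x)\,\sigma(dx)$.

Following [13], let
$$\mathrm{CVaR}_\beta(\zeta):=\min_{\gamma\in\mathbb R}\big\{\gamma+\alpha^{-1}\mathbb E[(\zeta-\gamma)_+]\big\}.\tag{1}$$
This is the average of the quantiles of $\zeta$ above level $\beta$. It is monotone, positively homogeneous, translation equivariant, Lipschitz in $L^1$ and continuous in $\beta$. It is at least $\mathbb E\zeta$, with equality exactly when $\beta=0$ or $\zeta$ is constant.

For a benchmark $Y$ and a candidate $X$, define the dominance gap $h$ and its CVaR by
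$$h(\eta):=F_s(X;\eta)-F_s(Y;\eta),\qquad C(Y,X):=\mathrm{CVaR}_\beta\big(h(Y)\big).$$
Given a vector $\xi$ of asset returns, the relaxed portfolio problem is
$$\max_x\ \mathbb E[x^T\xi]\quad\text{s.t.}\quad C(Y,x^T\xi)\le0,\quad x\ge0,\quad \textstyle\sum_k x_k=1.\tag{2}$$
With $s=2$ and equally likely scenarios, this is problem (11) of [16].

We write $Y\to X$ if $C(Y,X)\le0$, and call the step *strict* if $C(Y,X)<0$. A *chain* of length $m$ is a sequence $Z_0\to\cdots\to Z_m$. It is a *cycle* if $Z_m$ and $Z_0$ have the same law. A cycle is *trivial* if all its members have the same law. Since $C(Z,Z)=0$, a cycle with a strict step is nontrivial, and any cycle can be lengthened by repeating a member.

Three elementary facts will be used.

**(F1)** If $h\le0$ everywhere, then $Y\to X$. This holds in particular if $Y\le X$ under some coupling.

**(F2)** $C(c+aY,c+aX)=a^{s-1}C(Y,X)$ for $a>0$ and $c\in\mathbb R$.

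**(F3)** Let $Y_n$ and $X_n$ be uniformly bounded and converge in law to $Y$ and $X$. If $s>1$, or if $X$ and $Y$ are atomless, then $C(Y_n,X_n)$ converges to $C(Y,X)$.

For (F3), note that the gaps converge locally uniformly to the continuous function $h$, and that $Y_n$ may be taken to converge almost surely.

**Example 1.** The relation need not be transitive even at second order. Let $s=2$, $\beta=1/4$, and let $Y_t$ be uniform on $\{-t,\,3+3t,\,6+3t,\,9+3t\}$. For each of the pairs $(Y_0,Y_1)$ and $(Y_1,Y_2)$, the values of $4h$ at the benchmark outcomes are $1,1,-2,-5$. The three largest sum to zero, so $Y_0\to Y_1\to Y_2$. For $(Y_0,Y_2)$ the values are $2,2,-1,-7$, so $C(Y_0,Y_2)=1/4>0$.

**Example 2.** Let $s=4$. Let $X$ and $Y$ be the number of heads in eight fair tosses, conditioned to be even and odd respectively. Then
$$768\,h(\eta)=\sum_{k=0}^8(-1)^k\binom8k(\eta-k)_+^3,$$
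whose values at $\eta=0,\dots,8$ are $0,1,0,-9,16,-9,0,1,0$. The reverse gap $-h$ is nonpositive at all even points, so $X\to Y$. The variable $768\,h(Y)$ equals $1$ with probability $1/8$ and $-9$ otherwise, so $Y\to X$ whenever $\beta\le31/36$. Thus two different laws with the same first seven moments accept each other at $\beta=0.8$.

## 3. Obstructions and constructions

Write $\mathcal E:=\{2,6,10,\dots\}$.

### 3.1. Two obstructions

Consider a cycle with laws $\mu_0,\dots,\mu_m=\mu_0$ and gaps $h_j=F_s(\mu_{j+1}-\mu_j;\cdot)$. Since CVaR is at least the mean,
$$S:=\sum_{j=0}^{m-1}\int h_j\,d\mu_j\le0.\tag{3}$$
Both obstructions show that $S$ is a nonnegative quadratic form. They are cyclic versions of the classical conditional definiteness of power kernels [8, 15].

**Proposition 3.1.** *Let $1<s<3$ and $m|s-2|\le2$. Then every cycle of length $m$ is trivial. The same holds for $s=3$ and $m=2$ if $\beta>0$.*

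*Proof.* Let $1<s<3$. For a compactly supported complex measure $\nu$ of total mass zero, put $\hat\nu(\omega)=\int e^{-\mathrm i\omega x}\nu(dx)$. Then
$$\iint K(x-y)\,\nu(dy)\,\bar\nu(dx)=\frac1{2\pi}\int(\mathrm i\omega)^{-s}|\hat\nu(\omega)|^2\,d\omega.\tag{4}$$
To see this, apply Fourier inversion to $K(u)e^{-\varepsilon u}$, whose transform $(\varepsilon+\mathrm i\omega)^{-s}$ is integrable, and let $\varepsilon\downarrow0$. The integrands on the right are dominated by a multiple of the integrable function $|\omega|^{-s}\min(1,\omega^2)$.

Put $\theta_l=2\pi l/m$ and expand $\mu_j=\sum_{l=0}^{m-1}e^{\mathrm ij\theta_l}\nu_l$. For $l\neq0$, the measure $\nu_l$ has mass zero. Orthogonality gives
$$S=m\sum_{l=1}^{m-1}(e^{\mathrm i\theta_l}-1)\iint K(x-y)\,\nu_l(dy)\,\bar\nu_l(dx).$$
Let $\varphi=\pi(s-2)/2$. Using (4) and taking real parts,
$$S=\frac m{2\pi}\sum_{l=1}^{m-1}\int\big[\cos\varphi-\cos(\theta_l-\varphi\operatorname{sgn}\omega)\big]\,|\omega|^{-s}|\hat\nu_l(\omega)|^2\,d\omega .$$
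The hypothesis says $2|\varphi|\le2\pi/m$. Hence $\theta_l\pm\varphi\in[|\varphi|,2\pi-|\varphi|]$, and the bracket is nonnegative on both half-lines. Its two values sum to $2\cos\varphi\,(1-\cos\theta_l)>0$. By (3), each $\hat\nu_l$ with $l\ne0$ therefore vanishes on a half-line. Being entire, it vanishes identically, so all $\mu_j$ coincide.

Now let $s=3$, $m=2$ and $\beta>0$. Put $\sigma=\mu_1-\mu_0$ and $h=F_3(\sigma;\cdot)$. Since $K(u)+K(-u)=u^2/2$,
$$S=-\tfrac14\iint(x-y)^2\sigma(dx)\sigma(dy)=\tfrac12\Big(\int x\,d\sigma\Big)^2 .$$
By (3), the two laws have the same mean, and in each step the mean and the CVaR of the gap are both zero. As $\beta>0$, the continuous function $h$ vanishes on both supports. Equality of the means makes $h$ constant to the right of the supports, so $h$ has compact support. Since $h'''=\sigma$, integration by parts gives
$$0=\int\eta\,h(\eta)\,\sigma(d\eta)=-\int(h+\eta h')h''\,d\eta=\tfrac32\int(h')^2d\eta.$$
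Thus $h=0$ and $\sigma=0$. □

**Proposition 3.2.** *Let $s\in\mathcal E$. Every cycle whose members share their first $s/2-1$ moments is trivial.*

*Proof.* Put $n=s/2$, which is odd. Let $\sigma_j=\mu_j-\mu_0$ and $g_j=F_n(\sigma_j;\cdot)$. The moments of $\sigma_j$ of orders $0,\dots,n-1$ vanish, so $F_1(\sigma_j;\cdot),\dots,F_n(\sigma_j;\cdot)$ have compact support. Also $\sum_jh_j=0$ and $h_j^{(n)}=g_{j+1}-g_j$. Integrating by parts $n$ times,
$$S=\sum_j\int h_j\,d\sigma_j=-\sum_j\int(g_{j+1}-g_j)g_j\,d\eta=\frac12\sum_j\int(g_{j+1}-g_j)^2d\eta .$$
By (3), all $g_j$ equal $g_0=0$. Hence all $\sigma_j$ vanish. □

### 3.2. Rounding to a moving lattice

The first construction rounds a smooth law to a fine lattice and then slides the lattice. The benchmark tests the gap only on its own lattice. For $s\notin\mathcal E$, sliding can be arranged to look like an improvement there, and this apparent gain pays for a slow change of the underlying law.

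The next lemma is a uniform version of the leading term in Navot's extension of the Euler–Maclaurin formula [11].

**Lemma 3.3.** *There is a bounded $1$-periodic function $B$, depending only on $s$, with the following properties.*

*(a) Let $f$ range over smooth functions supported in a bounded interval $I$, with a common bound on the derivatives of each order. As $\ell\downarrow0$, uniformly in $f$, $\theta\in\mathbb R$ and $\eta\in I$,*
$$\ell\sum_{x\in\ell(\mathbb Z+\theta)}f(x)K(\eta-x)=\int f(x)K(\eta-x)\,dx+\ell^s\big(f(\eta)B(\eta/\ell-\theta)+o(1)\big).$$

*(b) $B-K$ is Lipschitz on $[-1/2,1/2]$.*

*(c) If $s>1$, then $B(t)=2\sum_{n\ge1}(2\pi n)^{-s}\cos(2\pi nt-\pi s/2)$.*

*Proof.* Write $\Pi_t[g]=\sum_{n\in\mathbb Z}g(t+n)-\int g$. Fix an integer $r>s+1$ and let $Q(t)=\sum_{n\ne0}(2\pi\mathrm in)^{-r}e^{2\pi\mathrm int}$, a periodic $C^1$ function. For a Schwartz function $g$, Poisson summation gives
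$$\Pi_t[g]=\int Q(t-u)g^{(r)}(u)\,du.\tag{5}$$
Choose a smooth $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and define
$$B(t):=\Pi_t[(1-\chi)K]+\int Q(t-u)(\chi K)^{(r)}(u)\,du .$$
The second term is Lipschitz, since $(\chi K)^{(r)}$ is integrable. For $|t|\le1/2$, the first term is $K(t)$ plus a smooth function. This proves (b).

Let $\phi$ be smooth on $[0,\infty)$ and rapidly decreasing together with its derivatives. We claim that, uniformly in $t$,
$$\lim_{\ell\downarrow0}\Pi_t[K(u)\phi(\ell u)]=\phi(0)B(t).\tag{6}$$
The part $(1-\chi)K\phi(\ell\,\cdot)$ is supported in $[0,2]$ and converges uniformly to $\phi(0)(1-\chi)K$. For the other part, Leibniz' rule gives, for $u\ge1$,
$$\begin{aligned}\big|(\chi K\phi(\ell\,\cdot))^{(r)}(u)-\phi(0)(\chi K)^{(r)}(u)\big|&\le c\,u^{s-1-r}\Big(|\phi(\ell u)-\phi(0)|+\sum_{k=1}^r(\ell u)^k|\phi^{(k)}(\ell u)|\Big)\\&\le c'u^{s-1-r}\min(1,\ell u).\end{aligned}$$
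The integral of the last bound over $[1,\infty)$ tends to zero, so (5) yields (6).

The constants are uniform over the functions $\phi(x)=f(\eta-x)$ arising in (a). Substituting $x=\eta-\ell u$ shows that the sum minus the integral in (a) equals $\ell^s\,\Pi_{\eta/\ell-\theta}[K(u)\phi(\ell u)]$. This proves (a).

Finally take $\phi(x)=e^{-x}$. The function $t\mapsto\Pi_t[K(u)e^{-\ell u}]$ has mean zero and Fourier coefficients $(\ell+2\pi\mathrm in)^{-s}$ for $n\ne0$. It is continuous if $s>1$. Letting $\ell\downarrow0$ proves (c). □

For a random phase $\Theta$ and a shift $\delta\in\mathbb R$, define the periodic function
$$\psi(\theta):=\mathbb E\big[B(\theta-\Theta-\delta)-B(\theta-\Theta)\big].$$
Let $w_0,w_1$ be smooth, compactly supported densities. For $t\in[0,1]$, let $W_t$ have density $w_t=(1-t)w_0+tw_1$ and be independent of $\Theta$. The construction needs the condition
$$\sup_{t\in[0,1]}\mathrm{CVaR}_\beta\big(w_t(W_t)\,\psi(\Theta)\big)<0.\tag{7}$$

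Fix $d\ge1$, and let $U_0,\dots,U_d$ be uniform on $(0,1)$, independent of each other and of everything else. For $\ell>0$ and $j=0,\dots,m$, define $Z_j$ by rounding $W_{j/m}+\ell(U_1+\dots+U_d)$ up to the lattice $\ell(\mathbb Z+\Theta+j\delta)$. Adding uniform variables before rounding, in order to control moments, is the dithering device of quantization theory [4].

**Proposition 3.4.** *The returns $Z_j$ have the following properties.*

*(a) $W_{j/m}\le Z_j\le W_{j/m}+(d+1)\ell$.*

*(b) $Z_j$ and $W_{j/m}+\ell(U_0+\dots+U_d)$ have the same first $d$ moments.*

*(c) Suppose (7) holds and $\ell$ is small enough. If $w_0=w_1$ or $m\ge\ell^{-s-1}$, then $Z_0\to\cdots\to Z_m$ is a chain of strict steps.*

*Proof.* Part (a) is immediate. Let $f_j$ be the density of $W_{j/m}+\ell(U_0+\dots+U_d)$. Given $\Theta$, the return $Z_j$ equals a lattice point $x$ with probability
$$\mathbb P\big(x-\ell<W_{j/m}+\ell(U_1+\dots+U_d)\le x\big)=\ell f_j(x).$$
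The Fourier transform of $f_j$ has a zero of order at least $d+1$ at each nonzero multiple of $2\pi/\ell$. Poisson summation applied to $x^kf_j(x)$, for $k\le d$, gives (b).

For $\ell\le1$, the functions $f_j$ satisfy the hypotheses of Lemma 3.3(a) with a common interval $I$. Averaging that expansion over $\Theta$ gives, on $I$,
$$F_s(Z_j;\eta)=\int f_j(x)K(\eta-x)\,dx+\ell^s\big(f_j(\eta)\,\mathbb E B(\eta/\ell-\Theta-j\delta)+o(1)\big).$$
Under either hypothesis in (c), $\|f_{j+1}-f_j\|_\infty=O(\ell^{s+1})$. The gap of the step from $Z_j$ to $Z_{j+1}$ is therefore
$$h_j(\eta)=\ell^s\big(f_j(\eta)\,\psi(\eta/\ell-j\delta)+o(1)\big).$$
Now $Z_j/\ell-j\delta\equiv\Theta\pmod 1$, and $f_j(Z_j)=w_{j/m}(W_{j/m})+O(\ell)$ by (a). Hence
$$h_j(Z_j)=\ell^s\big(w_{j/m}(W_{j/m})\,\psi(\Theta)+o(1)\big),$$
uniformly in $j$, $m$ and the outcome. Condition (7) now gives (c). □

**Lemma 3.5.** *Let $s\notin\mathcal E$. For every $\beta\in[0,1)$ and all $w_0,w_1$ as above, there are a phase $\Theta$ and a rational $\delta$ satisfying (7). If $s<2$, then $\Theta$ can be taken atomless. If $s=3$, one can take $\delta=-1/3$.*

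*Proof.* Let all $w_t$ be bounded by $M$ and supported in an interval of length $L$. Let $U$ be uniform on $(0,1)$ and independent of $W_t$. Put $a=\alpha/(4L)$ and $c=a(\alpha/4)^s$.

Since $\mathbb P(w_t(W_t)\le a)\le aL=\alpha/4$, we have $\mathbb P(w_t(W_t)U^s\le c)\le\alpha/2$. Taking $\gamma=-c$ in (1) gives
$$\mathrm{CVaR}_\beta\big(-w_t(W_t)U^s\big)\le-c/2.$$
It therefore suffices to arrange, for some $b>0$, that
$$\psi(\Theta)\le b\Big(-U^s+\frac c{4M}\Big),\tag{8}$$
for then the supremum in (7) is at most $-bc/4$.

*Case $s>2$.* Take $\Theta=0$, so that $\psi(\Theta)=B(-\delta)-B(0)$. If this number is negative, (8) holds with $b$ equal to its absolute value. By Lemma 3.3(c), $B$ is $C^1$ and
$$B'(0)=2\sin(\pi s/2)\sum_{n\ge1}(2\pi n)^{1-s}.$$
If $s$ is not an even integer, a small rational $\delta$ of suitable sign works. If $s$ is a multiple of $4$, then $B(t)=2\sum_n(2\pi n)^{-s}\cos2\pi nt$, and $\delta=1/2$ works. For $s=3$,
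$$B(1/3)=-\sqrt3\,(2\pi)^{-3}\big(1-2^{-3}+4^{-3}-5^{-3}+\cdots\big)<0=B(0).$$

*Case $1\le s<2$.* Take a rational $\delta\in(0,1/4]$ and $\Theta=\delta U$. For $u\in(0,1)$,
$$K(\delta u-\Theta-\delta)=0,\qquad \mathbb EK(\delta u-\Theta)=\frac{\delta^{s-1}u^s}{\Gamma(s+1)}.$$
If $\Lambda$ is the Lipschitz constant in Lemma 3.3(b), it follows that
$$\psi(\delta u)\le-\frac{\delta^{s-1}u^s}{\Gamma(s+1)}+\Lambda\delta .$$
Since $s<2$, this gives (8) with $b=\delta^{s-1}/\Gamma(s+1)$ once $\delta$ is small. □

### 3.3. Remote scenarios

By Proposition 3.2, the lattice construction cannot work for $s\in\mathcal E$. A second construction covers the orders $6,10,\dots$ and also gives cycles of length two. It uses rare, very poor outcomes to add a prescribed polynomial to the gap, up to a small error.

**Proposition 3.6.** *Let $D\ge1$ be an integer and $s>2D+1$. For every $\beta\in[0,1)$ there are finitely supported returns $Z,Z'$ with the same first $D-1$ moments such that*
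$$C(Z,Z')<0,\qquad C(Z',Z)<0,\qquad \mathbb P(Z=\min Z)<\alpha.$$

*Proof.* Let $P$ be twice the Chebyshev polynomial of the first kind of degree $D$. Each of the equations $P=-1$ and $P=1$ has $D$ distinct roots in $(-1,1)$. Let $\nu$ and $\nu'$ be uniform on these two sets of roots, respectively. The polynomials $P\pm1$ differ only in the constant term. By Newton's identities, $\nu$ and $\nu'$ share their first $D-1$ moments. Put
$$b=2+\max_{|\eta|\le1}|F_s(\nu'-\nu;\eta)|.$$

For large $A$, define $\sigma$ by placing weights $\sigma_k$ at the points $-kA$, $k=1,\dots,2D+1$, subject to
$$\begin{aligned}\sum_k\sigma_kk^j&=0, && 0\le j\le D-1,\\ \sum_k\sigma_kk^{s-1-j}&=\Gamma(s-j)\,b\,P^{(j)}(0)\,A^{j+1-s}, && 0\le j\le D.\end{aligned}$$
The $2D+1$ exponents are distinct. The coefficient matrix is thus an invertible generalized Vandermonde matrix, and it does not depend on $A$.

The measure $\sigma$ is nonzero and has total mass zero. Its positive and negative parts $\sigma^\pm$ have a common mass $\varepsilon>0$, with $\varepsilon=O(A^{D+1-s})$. Expanding $K(kA+\eta)$ to order $D$ in $\eta$ gives, uniformly for $|\eta|\le1$,
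$$F_s(\sigma;\eta)=bP(\eta)+O(\varepsilon A^{s-2-D})=bP(\eta)+O(1/A).$$

Let $Z$ have law $(1-\varepsilon)\nu+\sigma^-$, and let $Z'$ have law $(1-\varepsilon)\nu'+\sigma^+$. They share their first $D-1$ moments, and $\mathbb P(Z=\min Z)\le\varepsilon<\alpha$ for large $A$.

The gap from $Z$ to $Z'$ is $h=(1-\varepsilon)F_s(\nu'-\nu;\cdot)+F_s(\sigma;\cdot)$. For large $A$, it is at most $-1$ on the support of $\nu$ and at least $1$ on the support of $\nu'$. At the remote points, $|h|=O(\varepsilon A^{s-1})$. Taking $\gamma=-1$ in (1), both $C(Z,Z')$ and $C(Z',Z)$ are at most
$$-1+\alpha^{-1}\varepsilon\big(1+O(\varepsilon A^{s-1})\big)=-1+O(A^{2D+1-s}),$$
which is negative for large $A$. □

## 4. Main results

### 4.1. The returns reachable by benchmark revision

**Theorem 4.1.** *Let $s\ge1$ and $\beta\in[0,1)$.*

*(a) If $s=2$, every cycle of bounded returns is trivial.*

*(b) If $s\ne2$, then for all bounded returns $Y$ and $X$ there is a chain from $Y$ to $X$. If $\mathbb EX>\mathbb EY$, the chain can be chosen with strictly increasing means.*

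*(c) If $X$ and $Y$ in (b) take finitely many values with rational probabilities, then the chain can also be chosen to consist of laws with $N$ equally likely scenarios, for some $N$.*

*Proof.* Part (a) is contained in Proposition 3.1.

*Part (b) for $s\notin\mathcal E$.* Let $V$ be independent of $X$ and $Y$, with a smooth density supported in $[0,1]$. Choose $\kappa>0$, with $2\kappa<\mathbb EX-\mathbb EY$ if this difference is positive. Let $w_0$ and $w_1$ be the densities of
$$W_0=Y+\kappa V,\qquad W_1=X-2\kappa+\kappa V.$$
Apply Lemma 3.5 and Proposition 3.4 with $d=1$, a small $\ell\le\kappa/2$, and $m\ge\ell^{-s-1}$. This gives a chain $Z_0\to\cdots\to Z_m$ of strict steps with $Y\le Z_0$ and $Z_m\le X$. By (F1), it extends to a chain from $Y$ to $X$.

By Proposition 3.4(b), $\mathbb EZ_j=\mathbb EW_{j/m}+\ell$. If $\mathbb EX>\mathbb EY$, these numbers increase strictly and lie strictly between $\mathbb EY$ and $\mathbb EX$.

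*Part (b) for $s\in\{6,10,\dots\}$.* Take $Z,Z'$ from Proposition 3.6 with $D=2$, and translate both to have mean zero. By (F3), there is $\lambda>1$ with $C(Z',\lambda Z)<0$.

Choose $c>\mathbb EY$, with $c<\mathbb EX$ if $\mathbb EX>\mathbb EY$. Choose $a>0$ so small that $c+aZ\ge\mathbb EY$. Since $K$ is increasing and convex,
$$F_s(c+aZ;\eta)\le K(\eta-\mathbb EY)\le F_s(Y;\eta).$$
Thus (F1) and (F2) give, for every $n$, the chain
$$Y\to c+aZ\to c+aZ'\to c+a\lambda Z\to c+a\lambda Z'\to\cdots\to c+a\lambda^nZ .$$

We claim that $C(Z,0)<0$. The gap for this pair is $K(\eta)-\mathbb EK(\eta-Z)$, which is nonpositive by Jensen's inequality. It is negative for $\eta>\min Z$, because $Z$ is not constant and $x\mapsto K(\eta-x)$ is strictly convex for $x<\eta$. The gap is therefore at most some $-c_1<0$ at all values of $Z$ except the least. By (1),
$$C(Z,0)\le-c_1+c_1\alpha^{-1}\mathbb P(Z=\min Z)<0.$$
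By (F3), $C\big(Z,(X-c)/(a\lambda^n)\big)<0$ for large $n$. By (F2), the chain then ends with the strict step $c+a\lambda^nZ\to X$.

All intermediate returns have mean $c$, and all steps but the first are strict. Add $j\varepsilon$ to the $j$-th intermediate return. For small $\varepsilon>0$ the chain remains valid, and its means increase strictly when $\mathbb EX>\mathbb EY$.

*Part (c).* Replace each law in the chain by the law giving weight $1/N$ to each of the averages of its quantile function over the intervals $[(k-1)/N,k/N]$. This operation preserves means, bounds and first order dominance. It converges in law to the identity as $N$ grows, and it fixes $X$ and $Y$ when $N$ is a multiple of their denominators.

For large $N$, the strict steps constructed above persist by (F3). This includes $s=1$, where the $Z_j$ are atomless because $\Theta$ is. The remaining steps were justified by $Y\le Z_0$, by $Z_m\le X$, or by the lower bound $\mathbb EY$ on the first intermediate return. These properties are preserved. □

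**Remark.** Suppose $Y\to X$ and $\mathbb EX>\mathbb EY$. Then holding only $X$ is the unique solution of (2) with assets $Y,X$ and benchmark $Y$. A chain with increasing means is thus a sequence of optimal decisions, with a new pair of assets at each step. For $s\ne2$, such decisions can lead from a riskless benchmark to any bounded return with a larger mean, however severe its losses.

### 4.2. The length of cycles

**Theorem 4.2.** *Let $s>1$ and $m\ge2$. A nontrivial cycle of bounded returns of length $m$ exists for some $\beta\in(0,1)$ if and only if*
$$m|s-2|>2.$$
*If this inequality holds and $s\ge3$, such a cycle exists for every $\beta\in[0,1)$.*

*Proof.* If $m|s-2|\le2$, then either $1<s<3$, or $s=3$ and $m=2$. Proposition 3.1 excludes nontrivial cycles in both cases.

Suppose $m|s-2|>2$. If $s>3$, Proposition 3.6 with $D=1$ gives a nontrivial cycle of length two for every $\beta$. If $s=3$, then $m\ge3$. Lemma 3.5 and Proposition 3.4, with $w_0=w_1$ and $\delta=-1/3$, give a nontrivial cycle of length three for every $\beta$. Both cycles can be lengthened by repetition.

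It remains to treat $1<s<3$. Put $\varphi=\pi(s-2)/2$ and $\delta=-\operatorname{sgn}(\varphi)/m$. Let $\Theta$ have density $1+\cos2\pi\theta$ on $[0,1]$. By Lemma 3.3(c),
$$\mathbb E\psi(\Theta)=\tfrac12(2\pi)^{-s}\big[\cos\varphi-\cos(\varphi+2\pi\delta)\big].$$
Since $2\pi/m<2|\varphi|<\pi$, we have $|\varphi+2\pi\delta|<|\varphi|$, and this mean is negative.

Take any smooth, compactly supported density $w_0=w_1$. Then
$$\mathbb E[w_0(W_0)\psi(\Theta)]=\mathbb E\psi(\Theta)\int w_0^2<0.$$
By continuity in $\beta$, condition (7) holds for small $\beta>0$. Proposition 3.4 gives a chain of $m$ strict steps, and it is a cycle because $m\delta$ is an integer. □

### 4.3. Cycles with prescribed moments

One might try to prevent cycles by adding constraints that preserve the mean, the variance and further moments. The last theorem says exactly when this succeeds.

**Theorem 4.3.** *Let $s\ge1$, $\beta\in[0,1)$, and let $d\ge0$ be an integer. The following are equivalent.*

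*(a) Every cycle of bounded returns whose members share their first $d$ moments is trivial.*

*(b) $s\in\{2,6,10,\dots\}$ and $d\ge s/2-1$.*

*Proof.* Proposition 3.2 shows that (b) implies (a). Suppose (b) fails.

If $s\notin\mathcal E$, we may assume $d\ge1$. Take $w_0=w_1$, choose $\Theta$ and a rational $\delta$ by Lemma 3.5, and choose $m$ with $m\delta\in\mathbb Z$. Proposition 3.4 gives a cycle of strict steps whose members share their first $d$ moments.

If $s\in\mathcal E$ and $d\le s/2-2$, put $D=s/2-1\ge1$. Then $s>2D+1$. Proposition 3.6 gives a nontrivial cycle of length two whose members share their first $D-1\ge d$ moments. □

## 5. Conclusions

Drawing the thresholds of a CVaR-relaxed dominance constraint from the benchmark is free of nontrivial cycles at second order and at no other order. For bounded returns and $s\ne2$, repeated revision can reach every distribution, however close $\beta$ is to one. Requiring each revision to raise the mean still leaves every target with a larger mean reachable. Fixing finitely many moments removes the cycles only at the orders $6,10,\dots$. The use of second order dominance in [16] is therefore essential to the consistency of that model under revision. At other orders, one can keep the threshold distribution fixed, in which case subadditivity of CVaR gives transitivity.

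Our chains may introduce new assets, and their lengths and numbers of scenarios may be large. We have not determined how the iterates of (2) behave in one fixed market. For $1<s<3$ with $s\neq2$, the shortest cycle length at a prescribed $\beta$ near one also remains open.
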